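\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{mainresult}{Main result}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rank}{rank}
\newcommand{\E}{\mathbb E}

\title{Sparse near-optimal strategies for competing\\ first-passage random walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the first-passage location game, each of two players picks the start of a
continuous-time simple random walk on a finite connected graph, and every
vertex goes to the walk that reaches it first. An exactly optimal strategy may
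have to randomize over a third of the graph. We ask how much is lost by
randomizing over only \(k\) vertices. The worst-case loss, as a fraction of the
graph, lies between \(1/(16k+4)\) and \(1/(k+1)\); the general theory of
maximal lotteries gives only order \(k^{-1/2}\). On a simple undirected graph
with \(n\) vertices, and for \(k\geq2\), the loss is also
\(O(k^{-2}(\log n)^{3/2}(\log k)^{5/2})\). This bound is optimal up to a factor
\(O((\log k)^3)\) when \((\log n)^3\leq k\leq n^c\), for an absolute constant
\(c>0\), and it fails on directed cycles. We also show that every connected
graph has a set of at most \(k\) vertices that the walk reaches, from any
start, after visiting at most \(16n/k\) distinct vertices in expectation. This
one set supports additive approximate equilibria for every number of players.
\end{abstract}

\tableofcontents

\section*{Introduction}
\addcontentsline{toc}{section}{Introduction}

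A player whose random walker competes for territory may need to hide where it
will start. In the location game introduced by Si~\cite{si}, two players place
independent walkers on a graph, and a vertex belongs to the walker that gets
there first. By symmetry, a suitable lottery over starting vertices secures
half of the graph in expectation. On a path no randomness is needed. On a
clique with two leaves at each vertex, every optimal lottery uses a third of
all vertices.

In that example, however, a single vertex is already nearly optimal, as Si
points out. It is therefore left open whether extensive randomization can ever
be worth a noticeable share of the graph. We study the quantitative form of
this question: how far below one half can the guarantee fall if the lottery may
use only \(k\) vertices?

The answer has two regimes. With no restriction on the size of the graph, the
worst loss has order \(1/k\), and the upper bound needs only the Markov
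property. Once \(k\) exceeds a fixed power of the logarithm of the size,
reversibility takes effect and the loss decays like \(1/k^2\), up to
logarithms. Its coefficient involves \((\log n)^{3/2}\). Informally, hitting
times on an \(n\)-vertex graph range over about \(\log n\) dyadic scales, and
within a scale they can be prescribed to relative precision about
\(1/\sqrt{\log n}\). Both the upper and the lower bound are built on this
count.

\subsection*{Related work and model distinctions}

Coloring by first arrival was studied without strategic choices by Gomes
J\'unior, Lucena, da Silva, and Hilhorst~\cite{gomes} and by
Miller~\cite{miller}. The closest work is Si's~\cite{si}, from which we take the
game. Its support theorem concerns exact optimality, and it expressly makes no
corresponding claim about approximate equilibria.

Sampling from an optimal strategy gives loss \(O(\sqrt{(\log n)/k})\) in any
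zero-sum game with \(n\) actions and bounded payoffs; see
Alth\"ofer~\cite{althofer} and Lipton, Markakis, and Mehta~\cite{lmm}. For
maximal lotteries of elections, Charikar, Ramakrishnan, and Wang~\cite{crw}
improve this to \((1+o(1))\sqrt{\pi/(8k)}\), and they conjecture that this order
is best possible. Si represents the first-passage game as an election, so their
bound applies here, and it is the best earlier bound known to us. Our
improvements use the dynamics behind that election. They say nothing about
general elections.

Several tools are borrowed. Moving a measure to its hitting distribution is the
classical sweeping, or balayage, of potential theory. The recursion in
Theorem~\ref{thm:net} resembles the iterated rounding of Jiang, Munagala, and
Wang~\cite{jmw}. The inequality behind Lemma~\ref{lem:sector} is the
\(L^p\) sector estimate of Liskevich and Perelmuter~\cite{lp}. Thinning a
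measure by discrepancy, given a Euclidean factorization of the test matrix, is
an established method; see Matou\v sek, Nikolov, and Talwar~\cite{mnt}, Phillips
and Tai~\cite{pt}, and the related work of Reis and Rothvoss~\cite{rr}. What is
new is the decomposition of the first-passage payoff that makes this method
yield a quadratic rate, together with the bounds themselves and the graphs that
nearly attain them.

\subsection*{Main results}

Graphs are finite, simple, connected, and undirected unless we say otherwise.
Define the \emph{defect} \(e_k(G)\) by requiring that the best lottery on at
most \(k\) vertices secure an expected fraction \(1/2-e_k(G)\) of \(G\) against
a best reply. A lottery is \emph{\(\varepsilon\)-optimal} if it secures
\(1/2-\varepsilon\).

\begin{mainresult}[Size-free rate]
For every \(k\geq1\),
\[
\frac1{16k+4}\leq\sup_G e_k(G)\leq\frac1{k+1}.
\]
Thus the support needed for an \(\varepsilon\)-optimal strategy, in the worst
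case over all graphs, is \(\Theta(1/\varepsilon)\).
\end{mainresult}

\begin{mainresult}[Quadratic rate and dependence on graph order]
There are absolute constants \(C,c>0\) such that, for \(n\geq3\) and \(k\geq2\),
\[
\max_{|V(G)|\leq n}e_k(G)\leq C\,\frac{(\log n)^{3/2}}{k^2}\,(\log k)^{5/2}.
\]
If moreover \((\log n)^3\leq k\leq n^c\), then
\[
\max_{|V(G)|\leq n}e_k(G)\geq c\,\frac{(\log n)^{3/2}}{k^2}\,(\log k)^{-1/2}.
\]
In particular, for \(k=\lceil(\log n)^t\rceil\) with fixed \(t\geq3\), the worst
defect is \(k^{-2}(\log n)^{3/2+o(1)}\).
\end{mainresult}

Together, the two upper bounds show that for \(0<\varepsilon\leq1/2\) every
graph with \(n\geq3\) vertices has an \(\varepsilon\)-optimal strategy with
support at most
\[
\min\Bigl\{\varepsilon^{-1},\;
C\varepsilon^{-1/2}(\log n)^{3/4}\bigl(\log(1/\varepsilon)\bigr)^{5/4}\Bigr\}.
\]

\begin{mainresult}[One small set for every number of players]
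For every \(n\)-vertex graph and every \(k\geq1\), there is a set \(S\) of at
most \(k\) vertices such that, from any start, the expected number of distinct
vertices visited before \(S\) is at most \(16n/k\). For any number of players,
take a Nash equilibrium of the game with starts restricted to \(S\). No player
can then gain more than \(16n/k\) vertices in expectation by moving anywhere in
the graph.
\end{mainresult}

\medskip\noindent\textbf{Supporting directed example.}
The bound \(1/(k+1)\) and the third result hold for all finite irreducible
Markov chains. The quadratic rate does not: the directed cycle with \(k^{10}\)
vertices has defect at least \(1/(2k)-O(k^{-2})\).

\subsection*{Proof architecture and boundaries}

\noindent\textbf{Sweeping.}
Section~2 shows that a player can skip the part of the walk before it reaches a
given set, at a cost bounded by the range of that part. Sampling and a
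recursion produce small sets for which this range is small.

\noindent\textbf{Quadratic upper bound.}
Section~3 bounds Laplace transforms of hitting times slightly beyond the
imaginary axis. Section~4 uses this to express the payoff through few
frequencies. At each frequency, the strong Markov property splits off a matrix
of low rank. The remainder involves only targets that \emph{both} walkers visit
early. Partial coloring then thins an optimal strategy while preserving the
low-rank part exactly.

\noindent\textbf{Lower bounds.}
Section~5 analyzes two timing games in which tokens descend a rooted tree.
Appendix~A realizes every such game, approximately, on a simple graph of
controlled size. Section~6 treats the directed cycle.

No step relies on computation. Apart from textbook facts, we quote one theorem
on the trapezoidal rule and one partial coloring theorem, and state each where
it is used. We do not determine the constant in the first result or the power
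of \(\log k\) in the second. The lower bound in the second result is claimed
only in its stated range, and our undirected examples have unbounded degree.

\section{Model, margin normalization, and sparse defect}

Let \(G=(V,E)\) have \(n\) vertices. As in~\cite{si}, the walk \(X\) jumps at
rate one to a uniformly chosen neighbor, so its generator is
\[
\mathcal Lf(x)=\frac1{\deg(x)}\sum_{y\sim x}\bigl(f(y)-f(x)\bigr).
\]
Put \(\tau_S=\inf\{t\geq0:X_t\in S\}\) and \(\tau_z=\tau_{\{z\}}\). The players'
walks are independent, and a vertex is divided equally among its earliest
visitors. With two players starting at \(x\) and \(y\), the first receives an
expected fraction \((1+M(x,y))/2\) of the graph, where
\[
M(x,y)=\frac1n\sum_{z\in V}\E\sgn\bigl(\tau_z^{(y)}-\tau_z^{(x)}\bigr).
\tag{1.1}
\]
This is the margin \(2A_G/n\) of~\cite{si}. We extend it bilinearly to
probability measures. It is skew-symmetric, so \(M(\mu,\mu)=0\). By the minimax
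theorem, every nonempty \(Y\subseteq V\) carries a probability measure \(\mu\)
with
\[
M(x,\mu)\leq0\qquad\text{for all }x\in Y.
\tag{1.2}
\]
The defect is
\[
e_k(G)=\frac12\min_{|\operatorname{supp}\mu|\leq k}\ \max_{x\in V}M(x,\mu).
\tag{1.3}
\]
It vanishes for \(k\geq n\). Logarithms are natural. The letters \(C,c\) and the
constants in \(O(\cdot)\) are positive and absolute, and may change from line to
line.

\section{Sweeping, hitting nets, and the size-free upper bound}

This section does not use reversibility. For a nonnegative measure \(\nu\) on
\(V\), of total mass \(|\nu|\), and a nonempty set \(S\), put
\[
f_S^\nu(x)=\sum_z\nu(z)\Pr\nolimits_x(\tau_z<\tau_S),
\qquad
H_S(x,s)=\Pr\nolimits_x(X_{\tau_S}=s).
\]
We write \(f_S\) when \(\nu\) is the uniform probability measure.

\begin{lemma}[Sweeping]\label{lem:sweep}
Against any number of opponents, replacing the start \(x\) by the lottery
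\(H_S(x,\cdot)\) lowers a player's expected fraction by at most \(f_S(x)\). In
particular,
\[
M(x,y)\leq\sum_{s\in S}H_S(x,s)M(s,y)+2f_S(x).
\tag{2.1}
\]
\end{lemma}

\begin{proof}
The process \((X_{\tau_S+t})_{t\geq0}\) is a walk with initial law
\(H_S(x,\cdot)\). If \(\tau_z\geq\tau_S\), it reaches \(z\) at time
\(\tau_z-\tau_S\leq\tau_z\). Given the opponents' walks, the player's share of
\(z\) is a nonincreasing function of the arrival time with values in \([0,1]\).
The expected share therefore drops by at most \(\Pr_x(\tau_z<\tau_S)\). Average
over \(z\).
\end{proof}

\begin{theorem}[Size-free upper bound]\label{thm:linear}
For every \(k\geq1\), we have \(e_k(G)\leq1/(k+1)\).
\end{theorem}

\begin{proof}
Let \(\mu\) be a probability measure and let \(\nu\neq0\). Sample
\(Z_0,\ldots,Z_k\) independently from \(\nu/|\nu|\), and run an independent walk
from \(\mu\). The \(k+1\) events
\(\{\tau_{Z_i}<\tau_{Z_j}\text{ for all }j\neq i\}\) are disjoint and equally
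likely. Hence some realization of \(S=\{Z_1,\ldots,Z_k\}\) satisfies
\[
\sum_x\mu(x)f_S^\nu(x)\leq\frac{|\nu|}{k+1}.
\tag{2.2}
\]
Take \(\nu\) uniform and \(\mu\) optimal, so that \(M(\mu,y)\geq0\) for all
\(y\). By (2.1), the lottery \(\mu H_S\) on \(S\) satisfies
\(M(\mu H_S,y)\geq-2/(k+1)\) for all \(y\).
\end{proof}

The set in (2.2) depends on the initial law. At the price of a constant, one
set works for all starts.

\begin{theorem}[Hitting nets]\label{thm:net}
For every \(\nu\) and every \(k\geq1\), there is a nonempty set \(S\) with
\(|S|\leq k\) and
\[
\max_{x\in V}f_S^\nu(x)\leq\frac{16|\nu|}{k}.
\tag{2.3}
\]
\end{theorem}

\begin{proof}
We use induction on \(k\), for all \(\nu\) at once. The claim is trivial if
\(k\leq16\) or \(\nu=0\). Otherwise (2.2), with \(\mu=\nu/|\nu|\), gives a set
\(S_1\) of size at most \(\lfloor k/2\rfloor\) with
\(\sum_x\nu(x)f^\nu_{S_1}(x)\leq2|\nu|^2/k\). By Markov's inequality, the set
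\[
D=\{x:f_{S_1}^\nu(x)>8|\nu|/k\}
\]
has \(\nu(D)\leq|\nu|/4\). The induction hypothesis gives \(S_2\), of size at
most \(\lceil k/2\rceil\), with \(f_{S_2}^{\nu|_D}\leq8|\nu|/k\) everywhere.

Let \(S=S_1\cup S_2\) and \(\sigma=\tau_{V\setminus D}\), and suppose that
\(\tau_z<\tau_S\). If \(\tau_z<\sigma\), then \(z\in D\) and
\(\tau_z<\tau_{S_2}\). Otherwise the walk restarted at time \(\sigma\) reaches
\(z\) before \(S_1\). Therefore
\[
f_S^\nu(x)\leq f_{S_2}^{\nu|_D}(x)+\E_xf_{S_1}^\nu(X_\sigma)
\leq\frac{16|\nu|}k.\qedhere
\]
\end{proof}

A set as in Theorem~\ref{thm:net}, for the uniform probability measure, will be
called a \emph{\(k\)-net}.

\begin{corollary}[Any number of players]
Let \(S\) be a \(k\)-net. In any mixed Nash equilibrium of the game with starts
restricted to \(S\), a unilateral deviation to a vertex of \(V\) gains at most
\(16n/k\) vertices in expectation.
\end{corollary}

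\begin{proof}
The deviation to \(H_S(x,\cdot)\) gains nothing. By Lemma~\ref{lem:sweep}, the
deviation to \(x\) earns at most \(nf_S(x)\) more.
\end{proof}

\section{First-passage transforms beyond the imaginary axis}

In this section and the next, let \(n\geq3\) and put
\[
\ell=\log n,\qquad
\alpha=\frac1{4\sqrt\ell},\qquad
\Sigma=\{\lambda\neq0:|\arg\lambda|\leq\pi/2+\alpha\}.
\]
For nonempty \(S\) and \(\operatorname{Re}\lambda\geq0\), define
\(H_S^\lambda(x,s)=\E_x[e^{-\lambda\tau_S};X_{\tau_S}=s]\). For
\(g:S\to\mathbb C\), the function \(u=H_S^\lambda g\) is the unique solution of
\[
u=g\ \text{ on }S,\qquad \mathcal Lu=\lambda u\ \text{ off }S.
\tag{3.1}
\]
So the entries of \(H_S^\lambda\) extend to rational functions of \(\lambda\).
Let \(H_S^\infty g\) be the extension of \(g\) by zero. Operator norms below
refer to supremum norms.

\begin{lemma}[Sector estimate]\label{lem:sector}
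The matrix \(H_S^\lambda\) has no pole in \(\Sigma\). For \(\lambda\in\Sigma\),
\[
\|H_S^\lambda\|\leq C\sqrt\ell,\qquad
\|H_S^\lambda-H_S^0\|\leq C\sqrt\ell\,n^3|\lambda|,\qquad
\|H_S^\lambda-H_S^\infty\|\leq\frac{C\sqrt\ell}{|\lambda|}.
\tag{3.2}
\]
\end{lemma}

\begin{proof}
Put \(p=2\ell>2\) and \(\xi^\sharp=\bar\xi|\xi|^{p-2}\). Along a segment
\(\xi(t)=\xi_0+td\) in \(\mathbb C\), write \(d\bar\xi/|\xi|=a+ib\) wherever
\(\xi\neq0\). Differentiation gives
\[
d\cdot(\xi^\sharp)'=|\xi|^{p-2}\bigl((p-1)a^2+b^2+i(p-2)ab\bigr).
\]
The imaginary part is at most \((p-2)/(2\sqrt{p-1})\leq\sqrt\ell\) times the
real part in absolute value. Since \(\arctan\sqrt\ell\leq\pi/2-2\alpha\),
integration shows that \((\xi_1-\xi_0)(\xi_1^\sharp-\xi_0^\sharp)\) always lies
in the closed convex cone \(\{|\arg w|\leq\pi/2-2\alpha\}\).

Let \(v\) vanish on \(S\). Set \(F=(\lambda-\mathcal L)v\) off \(S\) and \(F=0\)
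on \(S\), and write \(\|v\|_p^p=\sum_x\deg(x)|v(x)|^p\). Summation by parts,
which is where reversibility enters, gives
\[
\sum_x\deg(x)F(x)v(x)^\sharp
=\lambda\|v\|_p^p
+\sum_{\{x,y\}\in E}\bigl(v(x)-v(y)\bigr)\bigl(v(x)^\sharp-v(y)^\sharp\bigr).
\]
The last sum lies in the cone. Every \(\lambda\in\Sigma\) makes an angle of at
least \(\alpha\) with the opposite cone, so the right side has modulus at least
\(|\lambda|\sin\alpha\,\|v\|_p^p\). H\"older's inequality yields
\[
|\lambda|\sin\alpha\,\|v\|_\infty
\leq|\lambda|\sin\alpha\,\|v\|_p
\leq\|F\|_p\leq n^{2/p}\|F\|_\infty=e\|F\|_\infty.
\tag{3.3}
\]
In particular (3.1) is uniquely solvable on \(\Sigma\), so there is no pole.

Now take \(v=H_S^0g-H_S^\lambda g\). Off \(S\) we have \(F=\lambda H_S^0g\), and
(3.3) gives the first bound. Off \(S\) we also have
\(-\mathcal Lv=\lambda H_S^\lambda g\), whence
\(\|v\|_\infty\leq|\lambda|\,\|H_S^\lambda g\|_\infty\max_x\E_x\tau_S\). The
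commute-time identity gives \(\E_x\tau_S\leq2|E|n\leq n^3\), and the second
bound follows. The third follows from
\(H_S^\lambda g=\lambda^{-1}\mathcal LH_S^\lambda g\) off \(S\) and
\(\|\mathcal L\|\leq2\).
\end{proof}

\section{Low rank, early visits, and the quadratic upper bound}

\begin{theorem}[Quadratic upper bound]\label{thm:quadratic}
If \(G\) has \(n\geq3\) vertices and \(k\geq2\), then
\[
e_k(G)\leq C\,\frac{(\log n)^{3/2}(\log k)^{5/2}}{k^2}.
\]
\end{theorem}

The proof rests on three lemmas. For finite signed measures on \([0,\infty)\),
write
\[
[\xi,\zeta]=\iint\sgn(t-s)\,\xi(ds)\,\zeta(dt),
\qquad
\widehat\xi(\lambda)=\int e^{-\lambda t}\,\xi(dt),
\]
and let \(\|\xi\|\) be the total mass of \(|\xi|\). Fix a nonempty set \(S\).
For the walk from \(x\), let \(\phi_{x,z}\) be the law of \(\tau_z\), and let
\(\psi_{x,z}\) be the law of \(\inf\{t\geq\tau_S:X_t=z\}\). Put
\(r_{x,z}=\phi_{x,z}-\psi_{x,z}\). The two times agree unless
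\(\tau_z<\tau_S\). This and the strong Markov property give
\[
\|r_{x,z}\|\leq2\Pr\nolimits_x(\tau_z<\tau_S),
\qquad
\widehat\psi_{x,z}(\lambda)
=\sum_{s\in S}H_S^\lambda(x,s)\,\widehat\phi_{s,z}(\lambda).
\tag{4.1}
\]
We compare the two matrices
\[
M(x,y)=\frac1n\sum_z[\phi_{x,z},\phi_{y,z}],
\qquad
Q(x,y)=\frac1n\sum_z[r_{x,z},r_{y,z}].
\tag{4.2}
\]

\subsection{Frequency quadrature and the low-rank part}

\begin{lemma}\label{lem:rank}
If \(\max\{3,\ell\}\leq k\leq n\), then \(M=B+Q+O(k^{-3})\) entrywise for a real
matrix \(B\) with
\[
\rank B\leq324\,|S|\,\ell^{3/2}\log k.
\]
\end{lemma}

\begin{proof}
We have \(\widehat\phi_{x,z}(\lambda)=H_{\{z\}}^\lambda(x,z)\). By (3.2) and
(4.1), each of the functions \(F=\widehat\phi_{x,z}\) and
\(F=\widehat r_{x,z}\) extends analytically to \(\Sigma\), where
\[
|F(\lambda)|\leq C\ell,\qquad
|F(\lambda)-F(0)|\leq C\ell n^3|\lambda|,\qquad
|F(\lambda)-F(\infty)|\leq C\ell/|\lambda|.
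\tag{4.3}
\]
For two of these measures, \(\xi\) and \(\zeta\), put
\[
\Phi(u)=\frac1{\pi i}\Bigl(\widehat\xi(ie^u)\widehat\zeta(-ie^u)
-\widehat\xi(-ie^u)\widehat\zeta(ie^u)\Bigr).
\]
For real \(u\), this equals
\(\frac2\pi\iint\sin(e^u(t-s))\,\xi(ds)\zeta(dt)\). The Dirichlet integral
\(\frac2\pi\int_0^\infty\sin(\omega t)\,d\omega/\omega=\sgn t\) has uniformly
bounded partial integrals, so \(\int_{\mathbb R}\Phi=[\xi,\zeta]\).

On the strip \(|\operatorname{Im}u|\leq\alpha\), both points \(\pm ie^u\) lie in
\(\Sigma\). The two products in \(\Phi\) have the same limit as \(e^u\to0\), and
the same limit as \(e^u\to\infty\). Thus (4.3) gives
\[
|\Phi(u)|\leq C\ell^2
\min\bigl\{1,\ n^3e^{\operatorname{Re}u},\ e^{-\operatorname{Re}u}\bigr\}.
\tag{4.4}
\]
We use the following theorem~\cite[Theorem~5.1]{tw}. Suppose that \(\Phi\) is
analytic on \(|\operatorname{Im}u|<\alpha\), tends to zero uniformly at
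infinity, and has \(L^1\) norm at most \(A\) on every horizontal line of the
strip. Then, for all \(h>0\),
\[
\Bigl|h\sum_{j\in\mathbb Z}\Phi(jh)-\int_{\mathbb R}\Phi\Bigr|
\leq\frac{2A}{e^{2\pi\alpha/h}-1}.
\]
By (4.4), we may take \(A=C\ell^3\leq Ck^3\). With \(h=\alpha/\log k\), the
error is \(O(k^{3-2\pi})=O(k^{-3})\). The terms with \(|jh|>10\ell\) contribute
\(O(\ell^2n^{-7})=O(k^{-3})\). Hence
\[
[\xi,\zeta]=h\sum_{|jh|\leq10\ell}\Phi(jh)+O(k^{-3}),
\tag{4.5}
\]
and the sum has at most \(81\ell^{3/2}\log k\) terms, all real.

Apply (4.5) to every bracket in \(M-Q\), and let \(B\) be the resulting finite
sum. Each index \(j\) contributes multiples of two matrices, one for each of
\(\lambda=\pm ie^{jh}\), with entries
\begin{align*}
&\sum_z\bigl(\widehat\phi_{x,z}(\lambda)\widehat\phi_{y,z}(-\lambda)
-\widehat r_{x,z}(\lambda)\widehat r_{y,z}(-\lambda)\bigr)\\
&\qquad=\sum_z\widehat\psi_{x,z}(\lambda)\widehat\phi_{y,z}(-\lambda)
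+\sum_z\widehat r_{x,z}(\lambda)\widehat\psi_{y,z}(-\lambda).
\end{align*}
By (4.1), each sum on the right defines a matrix of rank at most \(|S|\). So
each index contributes rank at most \(4|S|\).
\end{proof}

\subsection{Euclidean factorization of the remainder}

The next lemma uses the standard dyadic decomposition of the sign kernel.

\begin{lemma}\label{lem:factor}
Let \(k\geq3\), and let \(Y\subseteq V\) have at most \(k^2\) elements. There
are Euclidean vectors \(\mathbf a_x,\mathbf b_x\) such that, for \(x,y\in Y\),
\[
Q(x,y)=\langle\mathbf a_x,\mathbf b_y\rangle+O(k^{-3}),
\qquad
|\mathbf a_x|^2=|\mathbf b_x|^2\leq Cf_S(x)\log k.
\]
\end{lemma}

\begin{proof}
Fix \(z\). The measure \(\sum_{x\in Y}|r_{x,z}|\) has mass at most \(2k^2\). It
has no atom in \((0,\infty)\), because a positive arrival time is a jump time of
a Poisson process. Choose \(d=O(\log k)\) with \(2^d>2k^5\). Partition
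\([0,\infty)\) into \(2^d\) cells: the point \(0\), and \(2^d-1\) intervals of
mass at most \(k^{-3}\) each. Pairs \((s,t)\) in a common cell contribute at
most \(2k^{-3}\) in absolute value to \([r_{x,z},r_{y,z}]\).

List the cells in increasing order as the leaves of a binary tree of depth
\(d\). For an internal node \(I\), let \(I^-\) and \(I^+\) be the unions of the
cells below its left and right children. Pairs in different cells contribute
exactly
\[
\sum_I\bigl(r_{x,z}(I^-)r_{y,z}(I^+)-r_{x,z}(I^+)r_{y,z}(I^-)\bigr).
\]
So we may take
\[
\mathbf a_x=n^{-1/2}\bigl(r_{x,z}(I^-),\,r_{x,z}(I^+)\bigr)_{z,I},
\qquad
\mathbf b_y=n^{-1/2}\bigl(r_{y,z}(I^+),\,-r_{y,z}(I^-)\bigr)_{z,I}.
\]
The sets \(I^\pm\) at any one depth are disjoint. By (4.1),
\(|\mathbf a_x|^2\leq\frac dn\sum_z\|r_{x,z}\|^2\leq4df_S(x)\).
\end{proof}

\subsection{Thinning with exact linear constraints}

We use the partial coloring theorem of Lovett and
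Meka~\cite[Theorem~4]{lm}, started at the origin and with its tolerance sent to
zero. If \(v_i\in\mathbb R^t\) are finitely many vectors, and thresholds
\(c_i\geq0\) satisfy \(\sum_ie^{-c_i^2/16}\leq t/16\), then some
\(\chi\in[-1,1]^t\) has at least \(t/2\) coordinates equal to \(\pm1\) and
satisfies \(|\langle\chi,v_i\rangle|\leq c_i|v_i|\) for all \(i\).

\begin{lemma}\label{lem:thin}
Let \(|Y|\leq k^2\), and let
\(K(x,y)=B(x,y)+\langle\mathbf a_x,\mathbf b_y\rangle\) be a real matrix on
\(Y\times Y\). Suppose that \(\rank B+2\leq k/50\) and that all the vectors have
squared length at most \(\gamma\). For every probability measure \(\mu\) on
\(Y\), there is a probability measure \(\mu'\) on \(Y\) with at most \(k\) atoms
and
\[
\|K\mu'-K\mu\|_\infty\leq C\gamma\sqrt{\log k}/k.
\]
\end{lemma}

\begin{proof}
Suppose that \(\mu\) has \(s>k\) atoms. The set \(I\) of atoms of weight at most
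\(2/s\) has size \(t\geq s/2\). Define a linear map on \(\mathbb R^I\) by
\(W\chi=\sum_{y\in I}\chi_y\mu(y)\mathbf b_y\). Its squared singular values sum
to at most \(4\gamma/s\). Let \(\Pi\) be the orthogonal projection onto the
complement of its top \(\lfloor s/100\rfloor\) right singular vectors. Then
\(W\Pi\) has Euclidean operator norm at most \(20\sqrt\gamma/s\).

Assign threshold zero to those singular vectors, to the vector
\((\mu(y))_{y\in I}\), and to a basis of the row space of
\((B(x,y)\mu(y))_{x\in Y,\,y\in I}\). Assign threshold \(4\sqrt{2\log k}\) to
each vector \(\Pi W^{\mathsf T}\mathbf a_x\), \(x\in Y\). Then
\[
\sum_ie^{-c_i^2/16}\leq\frac s{100}+\rank B+2
\leq\frac{3s}{100}\leq\frac t{16}.
\]
Take \(\chi\) from the partial coloring theorem. After changing its sign if
necessary, at least \(t/4\geq s/8\) coordinates equal \(-1\).

Replace \(\mu(y)\) by \((1+\chi_y)\mu(y)\) for \(y\in I\). The result is a
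probability measure with at most \(7s/8\) atoms, and \(B\mu\) is unchanged.
Since \(\Pi\chi=\chi\), the entry \(x\) of \(K\mu\) changes in absolute value by
\[
|\langle\Pi W^{\mathsf T}\mathbf a_x,\chi\rangle|
\leq80\gamma\sqrt{2\log k}/s.
\]
Repeat until at most \(k\) atoms remain. The values of \(1/s\) used along the
way sum to at most \(8/k\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quadratic}]
We may assume that \(k\leq n\). Put
\[
j=\Bigl\lfloor\frac{10^{-5}k}{\ell^{3/2}\log k}\Bigr\rfloor.
\]
If \(j=0\), the claim follows from Theorem~\ref{thm:linear}. Otherwise
\(k\geq\max\{10^4,\ell\}\). Let \(S\) be a \(j\)-net, let \(Y\) be a
\(k^2\)-net, and choose \(\mu\) on \(Y\) as in (1.2).

By Lemmas~\ref{lem:rank} and~\ref{lem:factor}, the restriction of \(M\) to
\(Y\times Y\) is within \(O(k^{-3})\) of a matrix that satisfies the hypotheses
of Lemma~\ref{lem:thin} with \(\gamma=C(\log k)/j\). We obtain a lottery
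\(\mu'\) with at most \(k\) atoms and
\[
\max_{x\in Y}M(x,\mu')\leq\frac{C(\log k)^{3/2}}{jk}+O(k^{-3})
\leq C\,\frac{\ell^{3/2}(\log k)^{5/2}}{k^2}.
\]
By (2.1), applied to the net \(Y\), extending the maximum to \(x\in V\) adds at
most \(32/k^2\).
\end{proof}

\section{Descent games and graph-induced lower bounds}

A \emph{descent game} is played on a finite tree \(T\) with root \(o\). Each
node \(v\neq o\) has a prize \(w_v\geq0\), with \(\sum_vw_v=1\), and a mean
holding time \(\theta_v\geq1\). A token at \(v\) waits an exponential time of
mean \(\theta_v\) and then moves to the parent of \(v\). At \(o\) it stops. Let
\(\bar\tau_v^{(u)}\in[0,\infty]\) be the arrival time at \(v\) of a token
started at \(u\). For independent tokens, set
\[
\bar M(u,u')=\sum_{v\neq o}w_v\,
\E\sgn\bigl(\bar\tau_v^{(u')}-\bar\tau_v^{(u)}\bigr),
\qquad \sgn(\infty-\infty)=0.
\]
Define \(\bar e_s(T)\) from \(\bar M\) as in (1.3). The following statement is
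proved in Appendix~\ref{app:realize}.

\begin{proposition}[Realization on simple graphs]\label{prop:realize}
Let \(T\) be a descent game of height \(b\) with all \(\theta_v\leq\Theta\), and
let \(0<\eta\leq1/2\). There is a graph \(G\) such that
\[
\log|V(G)|\leq C\bigl(b\log(|T|/\eta)+\log\Theta\bigr)
\]
and \(e_k(G)\geq\bar e_{2k}(T)-\eta\) for every \(k\geq1\).
\end{proposition}

In both games below, a lottery faces two threats. If it puts much weight on one
start, the opponent starts slightly ahead of it. If it uses mostly the fastest
starts, the opponent collects the prizes left behind.

\subsection{A single path}

\begin{theorem}[Size-free lower bound]
For every \(k\geq1\), we have \(\sup_Ge_k(G)\geq1/(16k+4)\).
\end{theorem}

\begin{proof}
Let \(T\) be the path \(0,1,\ldots,N\) rooted at \(0\), with \(w_i=1/N\) and
\(\theta_i=\Lambda^i\). Let \(i<j\). The token from \(j\) wins
\(i+1,\ldots,j\). The token from \(i\) wins \(1,\ldots,i\) with probability
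tending to one as \(\Lambda\to\infty\). Thus \(\bar M\) tends to the
skew-symmetric matrix given by
\[
m(i,j)=\frac{2i-j}N\qquad(i<j).
\]
Let \(\mu\) have at most \(s\) atoms. Put \(g=\max_im(i,\mu)\leq1\) and
\(y=\sum_i\mu(i)\,i/N\). Since \(m(N,j)\geq1-2j/N\) for all \(j\), we have
\(g\geq1-2y\). Hence \(y^2\geq(1-2g)/4\).

With \(i^-=\max\{i-1,0\}\), the formula for \(m\) gives
\[
m(i^-,j)-m(i,j)\geq\frac iN\mathbf 1_{\{j=i\}}-\frac2N
\qquad\text{for all }i,j.
\]
Average over independent \(i,j\) with law \(\mu\). Using \(m(\mu,\mu)=0\), the
inequality \(i/N\geq(i/N)^2\), and Cauchy--Schwarz, we get
\[
g\geq\sum_i\mu(i)^2\frac iN-\frac2N
\geq\frac{y^2}s-\frac2N
\geq\frac{1-2g}{4s}-\frac2N.
\]
Thus \(g\geq(1-8s/N)/(4s+2)\). Letting \(\Lambda\to\infty\) and then
\(N\to\infty\) gives \(\sup_T\bar e_s(T)\geq1/(8s+4)\). Take \(s=2k\), and let
\(\eta\to0\) in Proposition~\ref{prop:realize}.
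\end{proof}

\subsection{Parallel branches with finely spaced delays}

\begin{theorem}[Lower bound at given graph order]
There is an absolute \(c>0\) with the following property. If \(n\geq3\) and
\((\log n)^3\leq k\leq n^c\), then some graph with at most \(n\) vertices has
\[
e_k(G)\geq c\,\frac{(\log n)^{3/2}}{k^2\sqrt{\log k}}.
\]
\end{theorem}

\begin{proof}
Put \(s=2k\). Take integers \(b\geq1\) and \(1\leq L\leq\sqrt s\), and set
\(J=\lceil64s/L\rceil\). The root of \(T\) has \(J\) children
\(h_{1,0},\ldots,h_{J,0}\), called gates. A gate and its descendants form a
branch. From each gate hang \(L\) disjoint paths with \(b\) nodes each. The far
end \(h_{j,i}\) of path \(i\) in branch \(j\) is called a tip.

Gates have mean holding time one, and every node of path \(i\) has mean holding
time \(e^{3i/\sqrt b}\). Before normalization, each gate has prize one, the tip
\(h_{j,i}\) has prize \(q(h_{j,i})=4i/(JL)\), and other nodes have none. Set
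\(q=0\) off the tips. The total prize is
\[
W=J+2(L+1)\leq69s/L.
\]
A tip is visited only by a token that starts there. Consequently
\[
W\bar M(u,u')=q(u)-q(u')+\mathbf 1_{\{u\neq o\}}-\mathbf 1_{\{u'\neq o\}}
+\Gamma(u,u').
\tag{5.1}
\]
Here \(\Gamma(u,u')\) is the expected sign in the race to the common gate if
\(u\) and \(u'\) lie in one branch, and is zero otherwise.

Let \(\mu\) have at most \(s\) atoms, let \(\sigma\) be its mass on the tips,
and put \(g=W\max_u\bar M(u,\mu)\). We show that \(g\geq1/(64s)\).

\medskip\noindent\textbf{Case I: \(\sigma\leq1/2\).}
Some branch \(j\) has mass at most \(1/J\). By (5.1), the reply \(h_{j,L}\)
gives
\[
g\geq\frac4J-\frac{4\sigma}J-\frac1J\geq\frac1J\geq\frac1{64s}.
\]

\noindent\textbf{Case II: \(\sigma>1/2\).}
For a tip \(u=h_{j,i}\), put \(u^-=h_{j,i-1}\). For other nodes, put \(u^-=u\).
The passage time from the tip \(h_{j,i}\) to its gate is \(e^{3i/\sqrt b}Z\),
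where \(Z\) is a standard Gamma variable of shape \(b\). By stochastic
domination, \(\Gamma(u^-,u')\geq\Gamma(u,u')\) for all \(u,u'\).

We have \(\operatorname{Var}(\log Z)=\sum_{m\geq0}(b+m)^{-2}\leq2/b\). Let
\(Z'\) be an independent copy of \(Z\). For a tip with \(i\geq2\), symmetry and
Chebyshev's inequality give
\[
\Gamma(u^-,u)=\Pr\bigl(|\log Z-\log Z'|<3/\sqrt b\bigr)\geq\frac59>\frac12.
\]
For \(i=1\), we have \(\Gamma(u^-,u)=1\). Also \(\Gamma(u,u)=0\). Average
\(W\bar M(u^-,u')-W\bar M(u,u')\) over independent \(u,u'\) with law \(\mu\) to
obtain
\[
g\geq\frac12\sum_{u\text{ a tip}}\mu(u)^2-\frac4{JL}
\geq\frac1{8s}-\frac1{16s}=\frac1{16s}.
\]

The two cases give \(\bar e_s(T)\geq1/(128sW)\geq10^{-4}L/s^2\). Apply
Proposition~\ref{prop:realize} with \(\eta=10^{-5}k^{-2}\). The tree has height
\(b+1\) and \(O(kb)\) nodes. Provided that \(b\leq k\), we get a graph with
\[
e_k(G)\geq10^{-5}\,\frac L{k^2},
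\qquad
\log|V(G)|\leq C\Bigl(b\log k+\frac L{\sqrt b}\Bigr).
\tag{5.2}
\]

Finally let \(\ell=\log n\), let \(c_1\) be a small absolute constant, and
assume that \(\ell^3\leq k\leq n^{c_1}\). This forces \(k\geq3\). Choose
\[
b=\lfloor c_1\ell/\log k\rfloor,\qquad L=\lfloor c_1\ell\sqrt b\rfloor.
\]
Then \(1\leq b\leq\ell\leq k\) and \(1\leq L\leq\ell^{3/2}\leq\sqrt s\). The
size bound in (5.2) is at most \(2Cc_1\ell\leq\ell\), and
\(L\geq c\,\ell^{3/2}/\sqrt{\log k}\).
\end{proof}

\section{The directed cycle and the role of reversibility}

Definitions (1.1) and (1.3) make sense on strongly connected directed graphs.
Theorem~\ref{thm:quadratic} does not extend to them.

\begin{proposition}
The directed cycle with \(n=k^{10}\) vertices has
\(e_k\geq1/(2k)-O(k^{-2})\).
\end{proposition}

\begin{proof}
Identify the vertices with the multiples of \(1/n\) in \(\mathbb R/\mathbb Z\),
with the walk moving in the positive direction. Suppose that \(x\) and \(y\)
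are at circular distance at least \(k^{-3}\). At every target, the two arrival
times have variances at most \(k^{10}\) and means at least \(k^7\) apart. By
Chebyshev's inequality,
\[
M(x,y)=1-2\{x-y\}+O(k^{-4}),
\tag{6.1}
\]
where braces denote the fractional part.

Let \(\mu\) have at most \(k\) atoms, and put
\(g(x)=\sum_y\mu(y)(1-2\{x-y\})\). This function has integral zero, jumps upward
at the atoms, and has slope \(-2\) between them. On a gap of length \(l_i\), its
mean is at most \(\max g-l_i\). Hence \(\max g\geq\sum_il_i^2\geq1/k\). Moving
forward from a maximizer, we meet within distance \(O(k^{-2})\) a vertex \(x\)
that is at least \(k^{-3}\) from every atom. There (6.1) gives
\(M(x,\mu)\geq1/k-O(k^{-2})\).
\end{proof}

\appendix
\section{Realization of descent games on simple graphs}\label{app:realize}

We prove Proposition~\ref{prop:realize}. Long paths will fix the direction of
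motion, cliques will supply the holding times, and pendant leaves will carry
the prizes. The facts on electrical networks that we use are
in~\cite[Chapter~2]{lyons}.

\subsection{Construction and size}

For a large absolute constant \(C_1\), put
\[
\rho=\lceil C_1|T|^2/\eta\rceil,\qquad
P=\lceil\Theta\rceil\rho^{\,b},\qquad D_o=P^{18}.
\]
For \(v\neq o\), put
\[
R_v=P\rho^{\operatorname{depth}(v)},\qquad
D_v=\Bigl\lceil\sqrt{\theta_vP^{30}/R_v}\,\Bigr\rceil.
\]
Since \(1\leq\theta_v\leq P/\rho\),
\[
P\rho\leq R_v\leq P^2,\qquad P^{28}\leq D_v^2\leq4P^{30}/\rho^2.
\tag{A.1}
\]
Build \(G\) from \(T\) as follows. Replace the edge from each \(v\neq o\) to its
parent by a path with \(R_v\) edges. For each node \(v\), including \(o\), add a
set \(K_v\) of \(D_v\) new vertices and make \(K_v\cup\{v\}\) a clique. Attach
\(\lfloor w_vP^{20}\rfloor\) pendant leaves to each \(v\neq o\). We continue to
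call the vertices of \(T\) nodes.

Only \(O(P^{19})\) vertices are not pendant leaves. So
\(|V(G)|=P^{20}(1+O(1/P))\), which gives the size bound. The degrees of the
vertices outside the sets \(K_v\) sum to \(O(P^{20})\).

Let \(\kappa_x\) be the law of the first node visited by the walk from \(x\). It
has at most two atoms, and \(\kappa_v=\delta_v\) for a node \(v\). The expected
time to reach a node is at most \(P^{18}\). We shall prove that
\[
M(x,y)=\bar M(\kappa_x,\kappa_y)+O(|T|^2/\rho)
\qquad\text{for all }x,y\in V(G).
\tag{A.2}
\]
This suffices. If \(\mu\) has at most \(k\) atoms, then
\(\sum_y\mu(y)\kappa_y\) has at most \(2k\), and a best reply to it in \(T\) is
also a vertex of \(G\). For large \(C_1\), the error in (A.2) is at most
\(\eta\).

\subsection{One stage of the descent}

Fix a pendant leaf \(z\), attached to the node \(v\). A \emph{stage} from a node
\(u\neq o\) is the walk from \(u\), stopped when it reaches \(z\) or another
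node. The effective conductance from \(u\) to this stopping set is
\[
c_u=\mathbf 1_{\{u=v\}}+\frac1{R_u}+\sum_{u'\text{ child of }u}\frac1{\rho R_u}.
\]
Each exit has probability proportional to its term. Call the exit
\emph{regular} if it is at the parent of \(u\) when \(u\neq v\), and at \(z\)
when \(u=v\). The regular exit has probability \(1-O(|T|/\rho)\).

Each visit to \(K_u\) lasts an exponential time of mean \(D_u\) and ends at
\(u\). From \(u\), the walk enters \(K_u\) before the stage ends with
probability \(D_u/(D_u+c_u)\). The time spent in \(K_u\) during the stage is
therefore zero with probability \(c_u/(D_u+c_u)\), and otherwise exponential
with mean \(D_u(D_u+c_u)/c_u\). Exponential laws whose means have ratio
\(1+O(\delta)\) are at total variation distance \(O(\delta)\). So the law of
this time is within \(O(|T|/\rho)\) of the exponential law with mean
\[
\theta_uP^{30}\quad\text{if }u\neq v,
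\qquad\qquad
D_v^2\quad\text{if }u=v.
\tag{A.3}
\]
During the stage, the expected time at any vertex \(y\) is at most
\(\deg(y)/c_u\leq P^2\deg(y)\). The time spent outside \(K_u\) thus has mean
\(O(P^{22})\), and exceeds \(P^{24}\) with probability \(O(P^{-2})\).

From the root, the first jump lands uniformly in \(K_o\) with probability
\(1-O(1/P)\). Let \(\zeta\) be the hitting time of \(z\) from the uniform law on
\(K_o\). That initial law is dominated by the invariant measure
\(\deg(\cdot)/D_o^2\), and hence so is the law of the walk at every time. Jumps
from \(v\) to \(z\) therefore have intensity at most \(D_o^{-2}\), and
\[
\Pr(\zeta\in I)\leq P^{-36}|I|\qquad\text{for every interval }I.
\tag{A.4}
\]

\subsection{Comparison of the races}

Start the walk at \(x\), and start a token at the first node that the walk
visits. Independently for each node \(u\neq o\), couple a stage from \(u\) with
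an exponential variable as in (A.3). For \(u\neq v\), use that variable, divided
by \(P^{30}\), as the token's holding time at \(u\). Concatenate the stages as
long as their exits are regular. The strong Markov property makes this a
coupling of the walk with the token.

At most \(b\leq|T|\) stages are used, and the token's total holding time has
mean at most \(b\Theta\leq P\). Let \(\bar\tau\) be its arrival time at \(v\).
Outside an event of probability \(O(|T|^2/\rho)\),
\[
\tau_z=
\begin{cases}
P^{30}\bar\tau+D_v^2\,\xi+O(P^{25})=O(P^{32})&\text{if }\bar\tau<\infty,\\
\zeta+O(P^{32})&\text{if }\bar\tau=\infty.
\end{cases}
\tag{A.5}
\]
Here \(\xi\) is a standard exponential variable, and \(\xi\) and \(\zeta\) are
independent of the token's start and of \(\bar\tau\).

Make the same construction independently for the walk from \(y\), and mark its
variables with primes. Condition on the starts of the two tokens. Outside a
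further event of probability \(O(1/\rho)\), the sign of \(\tau_z'-\tau_z\) is
determined as follows.
\begin{enumerate}
\item If \(\bar\tau=\bar\tau'=0\), it is \(\sgn(\xi'-\xi)\), because
\(D_v^2\geq P^{28}\).
\item If \(\bar\tau=\bar\tau'=\infty\), it is \(\sgn(\zeta'-\zeta)\), by (A.4).
\item If exactly one of \(\bar\tau,\bar\tau'\) is infinite, it is
\(\sgn(\bar\tau'-\bar\tau)\), again by (A.4).
\item Otherwise it is also \(\sgn(\bar\tau'-\bar\tau)\). Indeed, this difference
contains, with one sign or the other, an independent exponential summand of
mean at least one. Its density is therefore at most one. By (A.1), the other
terms in (A.5), divided by \(P^{30}\), are
\(O(\rho^{-2}(\xi+\xi')+P^{-5})\).
\end{enumerate}
In the first two cases the sign has mean zero, which is its value in the
descent game. Hence
\[
\E\sgn(\tau_z'-\tau_z)=\E\sgn(\bar\tau'-\bar\tau)+O(|T|^2/\rho).
\]
Average over the pendant leaves. The other targets and the rounding of
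\(w_vP^{20}\) contribute \(O(1/P)\). This proves (A.2), and with it
Proposition~\ref{prop:realize}.\qed

\end{document}
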